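# The Memory That L-BFGS Needs for Linear Programming under Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-concordant Perceptron reduces linear feasibility to minimizing one smooth convex function. A natural way to reuse standard software is to hand this function to L-BFGS. Yet the classical guarantees for L-BFGS deteriorate exponentially with its memory $m$, and do not say what memory is sufficient.

This paper answers that question in fixed dimension, in exact arithmetic, and in the worst case over Wolfe steps. The required memory is of order $\log\kappa$, where $\kappa$ is the condition number. If $m\ge Cn\log(2\kappa)$ in dimension $n$, the number of iterations on a self-concordant function is polynomial in $m$ and the initial gap, with no other dependence on $\kappa$. Conversely, for $m\ge2$, some admissible steps force $\Omega(\kappa/C^m)$ iterations on a quadratic in three variables.

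For linear programs with three constraints and binary size $L$, the threshold between exponential and polynomial behavior is therefore $m=\Theta(L)$. In addition, $O(m\kappa^{3/2}\log(1/\varepsilon))$ iterations suffice for every memory on smooth strongly convex functions.

## Foreword

The starting point is [4], which seeks a polynomial linear programming solver built from standard routines. Its objective function is kept here, and its Newton descent is replaced by L-BFGS. The results concern the complexity of this routine. They do not improve the best running time for linear programming.

## Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|u\|_X^2=u^TXu$, and $\preceq$ is the semidefinite order. The all-ones vector is $\mathbf 1$. The minimum of $f$ is $f^*$.

## 1 Introduction

### 1.1 Linear programming

Linear programming reduces to finding $x$ with $Ax>0$, where $A\in\mathbb Z^{M\times N}$ has total binary size $L$ and a solution is known to exist. The self-concordant Perceptron [4] minimizes

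$$F_A(v)=\tfrac12v^TAA^Tv-\sum_{i=1}^M\log v_i \tag{1}$$

until $AA^Tv>0$, at which point $x=A^Tv$ is a solution. Newton descent needs $\widetilde O(ML)$ steps. The optimality condition of (1) is the diagonal scaling problem that Khachiyan and Kalantari [9] related to linear programming.

### 1.2 L-BFGS as a standard routine

L-BFGS [11, 13] uses gradients and vector operations, and inverts no matrix. Write

$$g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad \eta_k=y_k^Ts_k,\quad \delta_k=-g_k^Ts_k.$$

The BFGS update associated with step $k$ is

$$\mathcal U_k(X)=V_kXV_k^T+\frac{s_ks_k^T}{\eta_k},\qquad V_k=I-\frac{s_ky_k^T}{\eta_k}.$$

With memory $m$ and the standard scaling, the method is $x_{k+1}=x_k-t_kH_kg_k$, where $H_0=I$ and

$$H_k=\mathcal U_{k-1}\circ\dots\circ\mathcal U_{\max(0,k-m)}(\tau_kI),\qquad \tau_k=\frac{\eta_{k-1}}{\|y_{k-1}\|^2}. \tag{2}$$

It stops if $g_k=0$. The line search is specified by the Wolfe conditions, with fixed $0<c_1<c_2<1$:

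$$f(x_k)-f(x_{k+1})\ge c_1\delta_k,\qquad \eta_k\ge(1-c_2)\delta_k. \tag{3}$$

A guarantee based on this specification must cover every choice of steps satisfying (3). Such a choice is called a *Wolfe run*.

The lower bounds hold under a stricter specification. For $0<\vartheta<1/2$, a step is *$\vartheta$-accurate* if

$$|g_{k+1}^Ts_k|\le\vartheta\delta_k,\qquad f(x_k)-f(x_{k+1})\ge(\tfrac12-\vartheta)\delta_k.$$

These conditions imply the strong Wolfe conditions when $\vartheta\le\min(c_2,\frac12-c_1)$.

### 1.3 Contribution: a memory threshold

Constants may depend on $c_1,c_2,\vartheta$. Arithmetic is exact.

- **Any memory (Theorem 1).** On a smooth strongly convex function with condition number $\kappa$, every Wolfe run reaches relative error $\varepsilon$ in $O(m\kappa^{3/2}\log(1/\varepsilon))$ iterations.
- **Large memory (Theorem 2).** Let $f$ be self-concordant in dimension $n$, with initial gap $\Delta$ and Hessians of condition number at most $\kappa$ on the initial sublevel set. If $m\ge Cn\log(2\kappa)$, every Wolfe run reaches error $\varepsilon$ in $O(m^4\Delta+m+\log(1/\varepsilon))$ iterations.
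- **Small memory (Theorem 3).** For $m\ge2$ and $\kappa\ge C^m$, some $\vartheta$-accurate run on a three-variable quadratic needs $\Omega(\kappa C^{-m}\log(1/\varepsilon))$ iterations to reach relative error $\varepsilon\le1/4$. For fixed $m$, this order is optimal on quadratics.
- **Linear programming (Theorem 4).** On (1), from any start with $F_A(v_0)\le2ML$, memory $m=\lceil CM^2L\rceil$ makes every Wolfe run polynomial. If $2\le m\le L/C$, some $\vartheta$-accurate runs take $2^{\Omega(L)}$ iterations, already for $M=N=3$.

The lower bounds choose the step lengths among the admissible ones. They make no claim about a particular line search, such as one that always accepts an admissible unit step.

### 1.4 Issues with the current state-of-the-art

#### 1.4.1 Upper bounds for L-BFGS

Liu and Nocedal [11] prove linear convergence by bounding the eigenvalues of each $H_k$. This gives an iteration bound exponential in $n+m$. Sharper eigenvalue estimates, such as those in [7], remain exponential in $m$.

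With exact line searches, L-BFGS terminates on quadratics in at most $n$ steps for every memory [10, 13]. That property does not distinguish one memory from another. I know of no earlier bound for (2)–(3) that is polynomial in both $m$ and $\kappa$ on smooth strongly convex functions, or that removes $\kappa$ by increasing $m$.

#### 1.4.2 Full-memory methods

The determinant arguments below descend from Powell [15] and Byrd and Nocedal [3]. The quantity $n\log\kappa$ appears in the local analysis of BFGS by Rodomanov and Nesterov [17]. Global bounds are given in [16] and, under strong self-concordance, in [8]. These analyses follow a matrix that is updated once per iteration, whereas L-BFGS also deletes a pair and changes $\tau_k$.

For linear programming, [6] obtains polynomial bounds by combining Newton and quasi-Newton steps inside a primal-dual method.

#### 1.4.3 Negative results

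Conjugate gradients lose finite termination after a wrong initial direction [5]. Limited-memory methods can also fail on nonsmooth convex functions [1, 2]. The examples here are smooth, start with an empty memory, and allow $m$ to exceed the dimension by any factor.

### 1.5 Overview

| Problem | Memory | Worst-case iterations |
|---|---|---|
| Smooth strongly convex [7, 11] | any | upper bound exponential in $m$ |
| Smooth strongly convex | any | $O(m\kappa^{3/2}\log(1/\varepsilon))$ |
| Quadratic, $n\ge3$, large $\kappa$ | fixed $m\ge2$ | $\Theta(\kappa\log(1/\varepsilon))$ |
| Quadratic | $m\ge Cn\log(2\kappa)$ | $O(m+\log(1/\varepsilon))$ |
| Function (1), $M=3$ | $2\le m\le L/C$ | at least $2^{\Omega(L)}$ |
| Function (1) | $m\ge CM^2L$ | $O(m^4ML)$ |

Table 1: L-BFGS under Wolfe line searches, with $c_1<1/2$ for the lower bounds. All rows except the first are proved below.

## 2 L-BFGS on the self-concordant Perceptron

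### 2.1 Prerequisites of the proof

**BFGS updates.** For $X\succ0$ and a pair $(s,y)$ with $\eta=y^Ts>0$, the following formulas are classical [14]:

$$\mathcal U(X)^{-1}=X^{-1}-\frac{X^{-1}ss^TX^{-1}}{s^TX^{-1}s}+\frac{yy^T}{\eta},\qquad
\det\mathcal U(X)=\frac{s^TX^{-1}s}{\eta}\det X. \tag{4}$$

The update commutes with linear changes of variables. Runs of (2) are preserved by translations, orthogonal maps, dilations and positive scalings of $f$.

**Self-concordance.** A self-concordant function here has a positive definite Hessian on an open convex domain, tends to infinity at the boundary, and satisfies $|D^3f(x)[h,h,h]|\le2(h^T\nabla^2f(x)h)^{3/2}$. The function (1) is an example.

Put $r=\|h\|_{\nabla^2f(x)}$ and $\lambda_f(x)=\|\nabla f(x)\|_{\nabla^2f(x)^{-1}}$. Three facts from [12, Chapter 5] are used.

- **(S1)** If $r<1$, then $(1-r)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-r)^{-2}\nabla^2f(x)$.
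- **(S2)** $f(x+h)\ge f(x)+\nabla f(x)^Th+r-\log(1+r)$.
- **(S3)** If $\lambda_f(x)\le1/2$, then $f(x)-f^*\le\lambda_f(x)^2$.

### 2.2 An overview of the key mechanisms

#### 2.2.1 Ideas behind the threshold

For the large-memory bound, $H_k$ is enclosed between two ordinary BFGS sequences fed with the same pairs. The logarithm of their determinant ratio starts at $O(n\log\kappa)$. In a longer window they must nearly agree along most steps, so the deleted pairs and the scaling have little effect.

For the lower bound, one coordinate is much stiffer than the other two. A long step in the two soft coordinates slightly displaces the stiff one. Correcting this displacement with inexact line searches takes about $2m$ nearly parallel steps, which erase the long step from memory. The soft coordinates then zigzag as in steepest descent. A stiffness ratio $C^m$ suffices to sustain this cycle.

#### 2.2.2 Structure of the proof

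- Lemma 1 gives Theorem 1.
- Lemma 2 uses Lemma 1 and gives Theorem 2.
- Lemma 3 describes a memory of nearly parallel steps. Lemma 4 uses it to construct the cycle, which gives Theorem 3.
- Theorem 4 applies Theorem 2 and Lemma 4 to (1).

### 2.3 Proof

#### 2.3.1 Any memory

**Lemma 1.** *Let $0\prec X\preceq X'$.*

1. *$\mathcal U(X)\preceq\mathcal U(X')$.*
2. *$\mathcal U(aX)\preceq a\,\mathcal U(X)$ for $a\ge1$, and the reverse holds for $0<a\le1$.*
3. *$\det\mathcal U(X')/\det\mathcal U(X)\le\det X'/\det X$.*
4. *If $y=Js$ with $J\succ0$, then $\mathcal U(J^{-1})=J^{-1}$.*

*Proof.* The first two claims follow from the definition, and the last two from (4). ∎

**Theorem 1.** *Let $f$ be convex and twice continuously differentiable, with a minimizer. Assume $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ on $\{f\le f(x_0)\}$, with $\mu>0$. For every $m\ge1$, every Wolfe run satisfies*

$$f(x_T)-f^*\le\exp\left(-\frac{c_1(1-c_2)T}{(m+1)\kappa^{3/2}}\right)(f(x_0)-f^*).$$

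*Proof.* Scale $f$ so that $\mu=1$, and put $\tau=\kappa^{-1/2}$. Rescaling $t_0$ allows us to take $H_0=\tau I$ and $\tau_0=\tau$. Then $u_k=\tau/\tau_k$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Define

$$R_{i,k}=\mathcal U_{k-1}\circ\dots\circ\mathcal U_i(\tau I),\qquad R_{k,k}=\tau I.$$

*Adding a pair.* For $i=\max(0,k-m)$, Lemma 1 gives $H_k\preceq\max(1,1/u_k)R_{i,k}$. Since $s_k^TH_k^{-1}s_k=t_k\delta_k$, formulas (3) and (4) imply

$$\frac{\det R_{i,k+1}}{\det R_{i,k}}\le\frac{\max(1,1/u_k)\,t_k}{1-c_2}.$$

*Deleting a pair.* The matrix $Z=(I/\tau+y_iy_i^T/\eta_i)^{-1}$ lies below both $\tau I$ and $\mathcal U_i(\tau I)$. Moreover, $\det(\tau I)/\det Z=1+u_{i+1}$. Parts 1 and 3 of Lemma 1 give, for every $k>i$,

$$\frac{\det R_{i+1,k}}{\det R_{i,k}}\le1+u_{i+1}.$$

Add the pairs $0,\dots,T-1$, delete them as the window moves, and finally delete those that remain. The matrix returns to $\tau I$, so the product of all these ratios is 1. We have $u_0=1$ and $\max(1,1/u_k)(1+u_k)\le2\sqrt\kappa$. Therefore

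$$\frac1T\sum_{k<T}t_k\ge\Big(\prod_{k<T}t_k\Big)^{1/T}\ge\frac{1-c_2}{2\sqrt\kappa}.$$

By (4), $H_k^{-1}\preceq(m+1)\kappa I$. Hence

$$f(x_k)-f(x_{k+1})\ge\frac{c_1t_k\|g_k\|^2}{(m+1)\kappa}\ge\frac{2c_1t_k}{(m+1)\kappa}(f(x_k)-f^*).$$

Multiplying these contractions proves the theorem. ∎

#### 2.3.2 Large memory

**Lemma 2.** *There are constants $\iota,c_0>0$, depending only on $c_1,c_2$, with the following property. Let $J\succ0$ have condition number at most $\kappa$, and let $i\ge m\ge n\log(4\kappa)/\iota$. Suppose that*

$$e^{-\iota/m}J\preceq\nabla^2f\preceq e^{\iota/m}J$$

*along the steps $i-m,\dots,i+m-1$ of a Wolfe run. Then*

$$\|g_{i+m}\|_{J^{-1}}^2\le e^{-c_0m/2}\|g_i\|_{J^{-1}}^2.$$

*Proof.* Put $\varrho=\max(c_2,1-c_1)$ and $c_0=(1-\varrho^2)/2$. The constant $\iota\le1/5$ will be taken small enough.

Change variables so that $J=I$. For $i\le k<i+m$, the initial matrix in (2) now has its spectrum in $[e^{-\iota/m}/\kappa,\ e^{\iota/m}\kappa]$. Applying Lemma 1 to the average Hessian along a step gives, for $a\ge1$,

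$$\mathcal U_j(aI)\preceq ae^{2\iota/m}I,\qquad \mathcal U_j(I/a)\succeq a^{-1}e^{-2\iota/m}I. \tag{5}$$

*Enclosing the matrices.* Put $K=2\kappa$. By (5), $H_k=\mathcal U_{k-1}\circ\dots\circ\mathcal U_i(X_k)$ for some $X_k$ with $I/K\preceq X_k\preceq KI$. Let $H_k^-$ and $H_k^+$ be obtained by replacing $X_k$ with $I/K$ and $KI$, and define them also for $k=i+m$. Then

$$H_k^-\preceq H_k\preceq H_k^+\quad(k<i+m),\qquad e^{-2\iota}K^{-1}I\preceq H_k^-\preceq e^{2\iota}I.$$

Set

$$a_k=\frac{s_k^T(H_k^-)^{-1}s_k}{\eta_k},\qquad b_k=\frac{s_k^T(H_k^+)^{-1}s_k}{\eta_k},\qquad d_k=\frac{y_k^TH_k^-y_k}{\eta_k}.$$

We have $a_k\ge b_k$, $a_k\ge e^{-3\iota}$ and $d_k\le e^{3\iota}$. By (4), products over $i\le k<i+m$ telescope:

$$\prod a_k\le(2K)^n,\qquad \prod\frac{a_k}{b_k}=K^{2n}\frac{\det H^-_{i+m}}{\det H^+_{i+m}}\le K^{2n}.$$

Thus $\zeta_k=6\iota+\log a_k+\log(a_k/b_k)$ satisfies

$$\zeta_k\ge0,\qquad \max(a_k,\,d_k,\,1/b_k)\le e^{\zeta_k},\qquad \sum\zeta_k\le9\iota m. \tag{6}$$

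*One step.* The first Wolfe condition gives $\eta_k\le2e^{2\iota}(1-c_1)\delta_k\le(2-c_1)\delta_k$. Together with the second, this yields $|g_{k+1}^Ts_k|\le\varrho\delta_k$.

Let $G_k=g_k^TH_k^-g_k$, $\alpha=\delta_k/\sqrt{\eta_k}$ and $(\hat s,\hat y)=(s_k,y_k)/\sqrt{\eta_k}$. Cauchy–Schwarz gives $\alpha^2\le a_kG_k$. Since $s_k$ is parallel to $H_kg_k$, we also have

$$\alpha^2=(g_k^TH_kg_k)(\hat s^TH_k^{-1}\hat s)\ge b_kG_k.$$

Next, $V_k^Tg_{k+1}=g_k+\alpha\hat y$, so

$$G_{k+1}\le G_k+2\alpha\,g_k^TH_k^-\hat y+(d_k+\varrho^2)\alpha^2.$$

Here $g_k^T\hat s=-\alpha$, and Cauchy–Schwarz gives $|g_k^T(H_k^-\hat y-\hat s)|\le\sqrt{G_k(a_k+d_k-2)}$. For small $\iota$, we have $2-d_k-\varrho^2\ge c_0$. Using (6),

$$\frac{G_{k+1}}{G_k}\le1-c_0e^{-\zeta_k}+2\sqrt{2e^{\zeta_k}(e^{\zeta_k}-1)}\le\exp(-c_0+C_0\zeta_k).$$

A constant $C_0$ depending only on $c_0$ exists because the middle expression is continuous, equals $1-c_0<e^{-c_0}$ at zero, and is at most $4e^{\zeta_k}$.

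Multiplying over the window gives

$$\|g_{i+m}\|^2\le e^{2\iota}e^{(-c_0+9C_0\iota)m}\|g_i\|^2.$$

This proves the claim for small $\iota$. ∎

**Theorem 2.** *There is a constant $C$, depending only on $c_1,c_2$, with the following property. Let $f$ be self-concordant in dimension $n$, with a minimizer, and put $\Delta=f(x_0)-f^*$. Assume that each Hessian on $\{f\le f(x_0)\}$ has condition number at most $\kappa$.*

*If $m\ge Cn\log(2\kappa)$ and $0<\varepsilon<1$, every Wolfe run reaches $f(x_k)-f^*\le\varepsilon$ within*

$$O\big(m^4\Delta+m+\log(1/\varepsilon)\big)$$

*iterations. On a quadratic, relative error $\varepsilon$ is reached within $O(m+\log(1/\varepsilon))$ iterations.*

*Proof.* On a quadratic, Lemma 2 applies at every $i\ge m$, and $\|g_i\|_{J^{-1}}^2=2(f(x_i)-f^*)$. This proves the last claim.

In general, call $i\ge m$ *quiet* if $f(x_{i-m})-f(x_{i+m})\le c_3/m^3$, where $c_3$ is a small constant. Over such a window, $\sum\delta_k\le c_3/(c_1m^3)$. By (S2), the local lengths $r_k=\|s_k\|_{\nabla^2f(x_k)}$ satisfy $r_k\le2\sqrt{\delta_k}$. Hence $\sum r_k=O(\sqrt{c_3}/m)$.

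For small $c_3$, (S1) now gives the hypothesis of Lemma 2 with $J=\nabla^2f(x_i)$. It also gives $\|g_{i+m}-g_i\|_{J^{-1}}\le1/10$. For large $C$, the lemma therefore implies

$$\lambda_f(x_i)\le\tfrac15,\qquad \lambda_f(x_{i+m})^2\le e^{-c_0m/3}\lambda_f(x_i)^2. \tag{7}$$

By (S3), $f(x_{i+m})-f^*\le e^{-c_0m/3}\le c_3/m^3$. Thus every index from $i+2m$ on is quiet, and (7) can be iterated.

Finally, the windows centered at $m,3m,5m,\dots$ have no step in common. At most $m^3\Delta/c_3$ of them fail to be quiet. The bound follows. ∎

#### 2.3.3 Small memory

Fix $\vartheta\in(0,1/2)$ and $m\ge2$. Put

$$\gamma=\vartheta/2,\qquad S=C_1\gamma^{-m},\qquad P\ge C_2^m.$$

First $C_1$ and then $C_2$ are chosen large, depending only on $\vartheta$.

In this subsection, the constants in $O(\cdot)$ and $\asymp$ depend only on $\vartheta$. The notation $O^*(\cdot)$ also hides a fixed power of $mS$, and

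$$a\approx b\quad\text{means}\quad a-b=O^*(P^{-1/2}).$$

Taking $C_2$ large makes these errors smaller than any prescribed constant.

Write vectors of $\mathbb R^3$ as $(p,w)\in\mathbb R\times\mathbb R^2$. The *slope* of such a vector is $w/p$. A step is *flat* if its slope has norm at most $S$. Put $E=\mathrm{Diag}(P^{-3},0)$. The functions considered are strictly convex and satisfy, in the relevant region,

$$\|\nabla^2f-\mathrm{Diag}(1,P^{-3},0)\|\le P^{-4}. \tag{8}$$

**Lemma 3.** *Consider $1\le l\le m$ flat steps along which (8) holds. Let their slopes be $\sigma_1,\dots,\sigma_l$, and put $q_j=(1,\sigma_j)$. Define the linear map $\bar V_j(p,w)=(0,w-p\sigma_j)$. Then*

$$\frac{\eta_j}{\|y_j\|^2}=1+O^*(P^{-3}),\qquad V_l\cdots V_1=\bar V_1+O^*(P^{-3}).$$

*For $\tau\ge0$,*

$$\mathcal U_l\circ\dots\circ\mathcal U_1(\tau I)=q_lq_l^T+\mathrm{Diag}(0,h)+O^*\big((1+\tau)P^{-3}\big),$$

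*where*

$$h=\tau(I+\sigma_1\sigma_1^T)+\sum_{j=2}^l(\sigma_j-\sigma_{j-1})(\sigma_j-\sigma_{j-1})^T.$$

*Proof.* Multiplying a pair by a nonzero scalar does not change its update. We may therefore assume

$$s_j=q_j,\qquad y_j=(1,E\sigma_j)+O^*(P^{-4}). \tag{9}$$

This gives the first claim, together with $V_j=\bar V_j+O^*(P^{-3})$ and $s_js_j^T/\eta_j=q_jq_j^T+O^*(P^{-3})$.

We have $\bar V_j\bar V_i=\bar V_i$, so every product of these maps has norm at most $1+S$. Expanding in the error terms gives $V_l\cdots V_i=\bar V_i+O^*(P^{-3})$ for each $i$. The last formula follows by expanding the updates and using

$$\bar V_1\bar V_1^T=\mathrm{Diag}(0,I+\sigma_1\sigma_1^T),\qquad \bar V_{j+1}q_j=(0,\sigma_j-\sigma_{j+1}).\qquad∎$$

Let $g_k=(p,w)$, and let $\sigma$ be the slope of $H_kg_k$. The iterate $x_k$ is *ready with sign $e\in\{-1,1\}$* if the following conditions hold.

- **(R1)** $\|\sigma-(e,1)\|\le1/100$, and the last $\min(k,m-1)$ steps have slopes within $P^{-1/2}$ of $\sigma$.
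- **(R2)** $w_2>0$ and $1/2\le e\,w_1/w_2\le2$.
- **(R3)** $w_2\le|p+\sigma^Tw|\le P^2w_2$.

**Lemma 4.** *Let $x_k$ be ready with sign $e$, with $1/2\le w_2\le2$. Assume (8) along the stored steps and in the ball of radius $P^{7/2}$ around $x_k$.*

*Then there are $2m$ consecutive $\vartheta$-accurate steps, of total length $O(P^3)$, after which the iterate is ready with sign $-e$. At all these iterates, the middle coordinate of the gradient has absolute value at least $1/5$.*

*Proof.* By reflection, assume $e=1$. The target slope is $b=(-1,1)$.

*Parameters.* Put $q=(1,\sigma)$ and

$$h=I+\sigma\sigma^T,\quad d=hw,\quad T=\frac{d^Tw}{d^TEd},\quad z=-TEd,\quad w'=w+z,\quad u=\frac{d}{d^Tw}.$$

Then $w'^Tu=0$, $z^Tu=-1$ and $w'_2=w_2$.

For $\sigma=(1,1)$, we have $d=(2w_1+w_2,\ w_1+2w_2)$. Under (R1) and (R2), each coordinate differs from this value by less than 2%. Hence $T\asymp P^3$ and

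$$\tfrac34\le-w'_1/w'_2=d_2/d_1\le\tfrac43. \tag{10}$$

In particular, $(w',z)$ is a basis of $\mathbb R^2$ whose matrix and inverse are bounded. Define

$$\lambda=\frac{(b-\sigma)^Tw'}{w'^Thw'},\qquad \beta=\sigma^Tw',\qquad \omega=-\frac1T\Big(\frac{T\,d^Tw}{\lambda}\Big)^{1/3},$$

$$\rho=z^Tb+\beta+\frac{1-\gamma}{\gamma\lambda}-\gamma^{1-m}\beta.$$

By (10), $\lambda>0$ and $\lambda\asymp1$. Also $-\omega\asymp P^{-2}$ and $\rho=O(\gamma^{-m})$.

*The first step.* Move along the search direction, which is parallel to $q$, until $q^Tg=\omega$. By (R3), the step has length $O(P^2)$. The new gradient is $(O(1),\,w+O(P^{-1}))$.

All stored slopes are now within $P^{-1/2}$ of $\sigma$. By Lemma 3, the new vector $Hg$ has the form $(\omega',d')$, with $\omega'/\omega\approx1$ and $d'\approx d$.

*The long step.* Take $s=(\xi,\bar s)=-t(\omega',d')$, and let $(p_1,w^1)$ be the resulting gradient. For $0\le t\le2T$, (8) gives

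$$d'^Tw^1=d'^Tw-t\,d'^TEd'+O(P^{-1}).$$

By continuity, we can choose $t$ such that $d'^Tw^1=\rho\omega'$, and then $t/T\approx1$. The resulting pair $(s,y)$, with $\eta=y^Ts$, satisfies

$$\begin{gathered}
\xi\asymp P,\quad \eta/\xi^3\approx\lambda,\quad s/\eta\approx(0,-u),\quad y\approx(\xi,z),\quad E\bar s\approx z,\\
p_1=\xi+O(1),\quad w^1\approx w',\quad \bar s^Tw^1=\rho\xi.
\end{gathered} \tag{11}$$

For its update $\mathcal U$, any matrix $X$ and any vector $g$, we have the identity

$$\mathcal U(X)g=r+\frac{s}{\eta}(s^Tg-y^Tr),\qquad r=X\Big(g-\frac{s^Tg}{\eta}\,y\Big). \tag{12}$$

*The remaining steps.* Number the iterates after the long step $j=1,\dots,2m-1$. Let $g^j=(p_j,w^j)$ be the gradient, $H^j$ the L-BFGS matrix, and $\sigma_j$ the slope of $H^jg^j$. Put $\xi_j=\gamma^{j-1}\xi$ and $\mu_j=\bar s^Tw^j$.

For $j\le2m-2$, choose the step whose first coordinate is $-(1-\gamma)\xi_j$. We show by induction that these steps are flat. As long as the earlier ones are flat, (8) and (11) give

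$$p_j=\xi_j+O(1),\qquad w^j\approx w',\qquad \mu_j=O^*(P).$$

If step $j$ is flat, they also give

$$\mu_{j+1}=\mu_j-(1-\gamma)\xi_j\,z^T\sigma_j+O^*(P^{1/2}). \tag{13}$$

There are three cases.

*Case $j=1$.* The scaling $\tau=\eta/\|y\|^2$ satisfies $\tau/\xi\approx\lambda$. Since $m\ge2$, the first step of the cycle is still stored. Thus $H^1=\mathcal U(X)$, where Lemma 3 gives

$$X=qq^T+\mathrm{Diag}\big(0,\ \tau h+O^*(P^{1/2})\big)+O^*(P^{-2}).$$

We have $s^Tg^1=\xi(p_1+\rho)$, and therefore

$$g^1-\frac{s^Tg^1}{\eta}y\approx(p_1-1/\lambda,\ w').$$

Put $\tilde\sigma=\sigma+\lambda hw'$. In (12), the vector $r=(r_0,\bar r)$ satisfies

$$r_0\approx p_1-1/\lambda+\beta,\qquad \bar r/\xi\approx\tilde\sigma.$$

It follows that $(s^Tg^1-y^Tr)/\xi\approx\rho+1/\lambda-\beta-z^T\tilde\sigma$, and so

$$H^1g^1/\xi\approx\big(1,\ \tilde\sigma-(\rho+1/\lambda-\beta-z^T\tilde\sigma)u\big).$$

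Taking scalar products of the slope with $w'$ and $z$, and using the definition of $\lambda$, gives

$$w'^T\sigma_1\approx w'^Tb,\qquad z^T\sigma_1\approx\rho+1/\lambda-\beta. \tag{14}$$

*Case $2\le j\le m$.* The long pair is still stored, and the scaling is $\tau=1+O^*(P^{-3})$. Write

$$H^j=G+W\,\mathcal U(X)W^T.$$

Here $X$ is built from the stored pairs preceding the long one. The matrix $W$ is the product of the matrices $V$ of the $j-1$ later pairs. The matrix $G$ is obtained by applying these later updates to zero. Lemma 3 gives

$$Gg^j=\xi_j(1,\sigma_{j-1})+O^*(1).$$

To compute $\tilde g=W^Tg^j$, apply (9) to the most recent pair and Lemma 3 to the others. This yields

$$\tilde g=\big(\tilde p,\ w^j-\xi_jE\sigma_{j-1}+O^*(P^{-3})\big),\qquad \tilde p=O^*(1).$$

Consequently,

$$s^T\tilde g=\xi\tilde p+\mu_j-\xi_jz^T\sigma_{j-1}+O^*(P^{1/2}).$$

This quantity is $O^*(P)$, so (12) applied to $\tilde g$ has $r=X\tilde g+O^*(P^{-1})=O^*(1)$.

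For $j<m$, Lemma 3 shows that the first coordinate of $r$ is $\approx\tilde p+\beta$. For $j=m$, we have $X=\tau I$, and this coordinate is $\approx\tilde p$. Put $\beta_j=\beta$ for $j<m$, and $\beta_m=0$. Then

$$s^T\tilde g-y^Tr=\mu_j-\xi_jz^T\sigma_{j-1}-\xi\beta_j+O^*(P^{1/2}).$$

Since $Ws/\eta\approx(0,-u)$, we obtain

$$H^jg^j/\xi_j\approx\left(1,\ \sigma_{j-1}-\Big(\frac{\mu_j-\xi\beta_j}{\xi_j}-z^T\sigma_{j-1}\Big)u\right).$$

Therefore

$$w'^T\sigma_j\approx w'^T\sigma_{j-1},\qquad z^T\sigma_j\approx\frac{\mu_j-\xi\beta_j}{\xi_j}. \tag{15}$$

To solve this recursion, put $\nu_j=(\mu_j-\xi\beta)/\xi_j$. Then $\nu_1=\rho-\beta$, and (13) reads

$$\gamma\nu_{j+1}\approx\nu_j-(1-\gamma)z^T\sigma_j.$$

By (14), $\nu_2\approx\rho-\beta-(1-\gamma)/(\gamma\lambda)$. By (15), $\nu_{j+1}\approx\nu_j$ for $2\le j<m$. The errors in these recursions only add, so their sum is still $O^*(P^{-1/2})$. The definition of $\rho$ now gives

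$$z^T\sigma_m\approx\nu_m+\gamma^{1-m}\beta\approx z^Tb,\qquad w'^T\sigma_m\approx w'^Tb.$$

Thus $\sigma_m\approx b$. Up to the small errors, all the slopes just computed are $O(\gamma^{-m})$, with a constant independent of $C_1$. They are therefore flat when $C_1$ is large.

*Case $m<j\le2m-1$.* Only flat pairs are stored. Lemma 3 gives $H^jg^j=\xi_j(1,\sigma_{j-1})+O^*(1)$, so

$$\sigma_j-\sigma_{j-1}=O^*(P^{-1}).$$

This completes the induction.

*Verification.* At iterate $2m-1$, the last estimate and $\sigma_m\approx b$ give (R1) with sign $-1$. Condition (R2) follows from (10). Condition (R3) follows because $p_j+\sigma_j^Tw^j=\xi_j+O^*(1)$.

The last two gradient coordinates are always $\approx w$ or $\approx w'$, which proves the bound $1/5$. The long step has length $O(P^3)$, and the others have total length $O(P^2)$.

For the first step and the long step, the ratio of final to initial directional derivative is $\approx0$. For the other steps it is $\approx\gamma$. By (8), the second derivative along each step is constant up to a relative error $O^*(P^{-1})$. Hence all step lengths are positive and all steps are $\vartheta$-accurate. ∎

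**Theorem 3.** *For every $\vartheta\in(0,1/2)$ there is a constant $C$ with the following property. For all $m\ge2$ and $\kappa\ge C^m$, there are a quadratic on $\mathbb R^3$ with condition number $\kappa$ and a $\vartheta$-accurate run such that, for all $k$,*

$$f(x_k)-f^*\ge\tfrac12\exp(-C^mk/\kappa)\,(f(x_0)-f^*).$$

*Proof.* Take $P=C_2^m$ and $C=C_2^4$. Let

$$f(x)=\tfrac12x^T\,\mathrm{Diag}(1,P^{-3},\kappa^{-1})\,x,$$

and start where the gradient is $(1,1,1)$. This point is ready, and (8) holds everywhere.

Dilating a run preserves readiness. We may therefore normalize $w_2=1$ before each cycle and apply Lemma 4 indefinitely. During a cycle, $w_2$ changes by a factor $1+O(P^3/\kappa)$. Thus, at iterate $k$,

$$f(x_k)\ge\tfrac\kappa2w_2^2\ge\tfrac\kappa2\exp(-P^4k/\kappa).$$

Finally, $f^*=0$ and $f(x_0)\le\kappa$. ∎

**Remark.** The example extends to $n>3$ by adding coordinates with zero gradient. The order $\kappa$ cannot be increased on quadratics. Indeed, for a Hessian $J$, Lemma 1 gives

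$$\tau_k\lambda_{\min}(J)J^{-1}\preceq H_k\preceq\tau_k\lambda_{\max}(J)J^{-1}\qquad(k\ge1).$$

By Kantorovich's inequality, an exact step removes at least a fraction $1/\kappa$ of the error. A Wolfe step achieves a constant fraction of that decrease.

#### 2.3.4 Linear programming

**Theorem 4.** *There is a constant $C$, depending only on $c_1,c_2,\vartheta$, such that the following statements hold.*

1. *Suppose that $Ax>0$ is feasible, $F_A(v_0)\le2ML$ and $m\ge CM^2L$. Every Wolfe run on $F_A$ reaches $AA^Tv>0$ within $O(m^4ML)$ iterations.*
2. *For every $m\ge2$ and every integer $R\ge C^m$, there is a feasible $A\in\mathbb Z^{3\times3}$ of size $L=\Theta(\log R)$ with the following property. From a suitable multiple $v_0$ of $\mathbf 1$ with $F_A(v_0)\le2ML$, some $\vartheta$-accurate run fails to reach $AA^Tv>0$ for at least $R/C$ iterations.*

*Proof of 1.* The estimates on $F_A$ follow [4]. By Cramer's rule [18], there is $\bar x$ with $A\bar x\ge\mathbf 1$ and $\|\bar x\|\le B$, where $1\le B\le2^{O(L)}$. For $v>0$, we have $\|v\|\le\mathbf 1^Tv\le B\|A^Tv\|$. Hence

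$$F_A(v)\ge\sum_i\Big(\frac{v_i^2}{2B^2}-\log v_i\Big),$$

and each term is at least $-\log B$.

Thus $F_A$ has a minimizer, $\Delta=O(ML)$, and $|\log v_i|=O(ML)$ on the initial sublevel set. The Hessian is $AA^T+\mathrm{Diag}(v)^{-2}$, so $\log\kappa=O(ML)$.

If $(AA^Tv)_i\le0$, increasing $v_i$ by $t$ changes $F_A$ by at most

$$-\frac{t}{v_i}+\frac{t^2}{2}\Big((AA^T)_{ii}+\frac1{v_i^2}\Big).$$

Optimizing over $t$ gives $F_A(v)-F_A^*\ge1/(2+2(AA^T)_{ii}v_i^2)\ge2^{-O(ML)}$. Theorem 2, with $\varepsilon$ below this value, proves the claim.

*Proof of 2.* Let $U$ be the least integer such that $P=(U^2/3)^{1/3}\ge C_2^m$. For large $C$, we have $R\ge U^2$. Consider first the rational matrix $A$ with columns

$$R\begin{pmatrix}1\\-1\\0\end{pmatrix}+\frac{0.408}{R}\mathbf 1,\qquad
\frac RU\begin{pmatrix}1\\1\\-2\end{pmatrix}+\frac{0.236\,U}{R}\mathbf 1,\qquad \frac1R\mathbf 1.$$

The third column shows that it is feasible. Put $Q=AA^T$ and start at $\mathbf 1$, where $F_A\le1$. Use the orthonormal basis

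$$e_0=\frac{(1,-1,0)}{\sqrt2},\qquad e_1=\frac{(1,1,-2)}{\sqrt6},\qquad e_2=-\frac{\mathbf 1}{\sqrt3}.$$

Direct computation gives

$$Q=2R^2(e_0e_0^T+P^{-3}e_1e_1^T)+O(1),$$

$$Q\mathbf 1=1.224\sqrt2\,e_0+0.708\sqrt6\,e_1+O(U^2/R^2)\,\mathbf 1.$$

For $x=(x^0,x^1,x^2)$, set

$$v=\mathbf 1+\frac{\sqrt3}{2R^2}\sum_ix^ie_i,\qquad f(x)=\frac{2R^2}{3}F_A(v).$$

In this basis, $\nabla f=\nabla F_A/\sqrt3$. Each coordinate of $\nabla f(0)$ is within $0.002$ of 1, so the start is ready.

On the ball $\|x\|\le c_4R^2$, with a small absolute constant $c_4$, we have

$$\|v-\mathbf 1\|\le\tfrac1{100},\qquad \nabla^2f=\mathrm{Diag}(1,P^{-3},0)+O(R^{-2}).$$

So (8) holds there, and the last gradient coordinate stays in $[1/2,2]$. Lemma 4 can be applied $\Omega(R^2/P^3)=\Omega(R)$ times within this ball.

Suppose that $Qv>0$ at one of these iterates. Then

$$\|Qv\|\le\mathbf 1^TQv=\mathbf 1^TQ\mathbf 1+(Q\mathbf 1)^T(v-\mathbf 1)\le\tfrac1{20}.$$

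The vector with entries $1/v_i$ is within $1/99$ of $\mathbf 1$, and $e_1^T\mathbf 1=0$. Hence $|e_1^T\nabla F_A|<0.07$. This contradicts the lower bound $\sqrt3/5$ given by Lemma 4.

Finally, multiply $A$ by $1000RU$ and divide every iterate by the same number. This preserves the run and the stopping test. The new matrix is integral, has size $\Theta(\log R)$, and satisfies $F_A(v_0)\le1+3\log(1000RU)\le6L$. ∎

### 2.4 Conclusion

A memory larger than the dimension does not protect L-BFGS from ill-conditioning, even with line searches of any fixed positive tolerance. In fixed dimension $n\ge3$, memory of order $\log\kappa$ is necessary and sufficient for iteration bounds polynomial in $\log\kappa$ over all Wolfe runs (with $m\ge2$ and $c_1<1/2$). For the self-concordant Perceptron with three constraints, this means memory proportional to the binary size of the input.

Several questions remain open. The two memory bounds differ by a factor $n$. For general smooth strongly convex functions and fixed $m\ge2$, the worst-case exponent of $\kappa$ lies between $1$ and $3/2$. Particular line searches may avoid the slow runs, and rounding errors have not been analyzed.
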